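\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\e}{\epsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Support-preserving maps and transformers\\ without smoothness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer pushes a distribution of tokens forward by an in-context map, so it never splits a point mass: it is support-preserving. Furuya, de Hoop and Lassas proved a converse when a generalized derivative of the map is uniformly continuous, and Lavenant and Savar\'e proved one for Lipschitz maps. We treat maps that are merely continuous. On a compact connected token domain, every continuous support-preserving map is given by an in-context map that is jointly continuous along atoms of mass at least $t$, for every $t>0$. Its values at atoms are unique and satisfy an estimate that is optimal up to a constant. The statement fails on every disconnected domain. We deduce that support preservation alone characterizes limits of transformers. On connected neighborhood retracts, such as cubes and spheres, a continuous map is support-preserving if and only if it is a pointwise limit of transformers, and if and only if transformers approximate it uniformly on every weakly infinite-dimensional compact family of inputs. After an arbitrarily small random translation of the input, the approximation is uniform over all probability measures.
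\end{abstract}

\section{Introduction}

An unmasked transformer \cite{vaswani} computes each output token from the corresponding input token and the empirical distribution of the context. It therefore defines a map between probability measures of the form $f_G(\mu)=G(\mu,\cdot)_\#\mu$, and this one formula covers contexts of every length \cite{vuckovic,sander,FHP}. Equal tokens receive equal outputs, a property called support preservation in \cite{FHL}. This paper asks how much of the structure of a transformer follows from that property and continuity alone.

\paragraph{Representation by in-context maps.}
Furuya, de Hoop and Lassas \cite[Theorem 1]{FHL} characterize the continuous maps $f$ that equal $f_G$ for a continuous $G$. Their conditions are (B1), that $f$ is support-preserving, and (B2), that the ``regular part'' of the derivative of $f$ exists and is uniformly continuous. They show by an example that (B1) does not give a globally continuous $G$.

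Lavenant and Savar\'e \cite[Theorems 1.3 and 1.4]{LS} prove that (B1) gives a Borel $G$. They also prove that $G$ can be chosen continuous on $\{(\mu,x):x\in\operatorname{supp}\mu\}$ if $f$ is Lipschitz and the tokens lie in a length space. Their Examples 5.7 and 5.8 show that, for general continuous $f$, continuity can fail in either variable.

\paragraph{Approximation by transformers.}
Universality for a fixed number of tokens was proved in \cite{yun}, and approximate interpolation of finitely many measures in \cite{GRR}. By \cite{FHP}, transformers uniformly approximate every continuous in-context map. Uniform approximation of a support-preserving map follows under (B2) \cite[Corollary 1]{FHL}, and in the Lipschitz setting above \cite[Theorem 1.5]{LS}. Furuya, Nelsen and Cole \cite{FNC} approximate arbitrary continuous maps on compact families that satisfy a level set condition. That condition excludes atoms, and hence all finite contexts. These results leave open the approximation of a general continuous support-preserving map.

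\subsection{Our contributions}

Theorem~\ref{thm:main} removes (B2) from the representation theorem and identifies the continuity that remains. On a connected domain, (B1) is equivalent to the existence of an in-context map that is continuous on $\{(\mu,x):\mu(\{x\})\ge t\}$ for each $t>0$. This map is unique at atoms, and its dependence on $\mu$ is controlled by $t^{-2}$ times the modulus of continuity of $f$. Connectedness is necessary and the factor $t^{-2}$ is optimal. The theorem also gives a derivative-free criterion for a globally continuous in-context map: the output of a single token must converge uniformly as its mass tends to zero.

Theorem~\ref{thm:approx} shows that (B1) is equivalent to approximability by transformers in four senses. These include pointwise convergence at every probability measure, and convergence uniform over all measures after a small random translation. We do not decide whether the translation can be omitted; see Section~\ref{sec:conclusion}.

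\subsection{Notation}

Throughout, $\Omega\subset\R^d$ is nonempty and compact. We write $\Pp(\Omega)$ for its Borel probability measures, and $\Pp_1(\R^{d'})$ for the probability measures on $\R^{d'}$ with finite first moment. Both carry the Wasserstein distance $W_1$. For a continuous map $f:\Pp(\Omega)\to\Pp_1(\R^{d'})$, set
\[
\omega(r)=\sup\{W_1(f(\mu),f(\nu)):W_1(\mu,\nu)\le r\}.
\]
Since $\Pp(\Omega)$ is compact, $\omega$ is finite, nondecreasing and right-continuous, and $\omega(0)=0$.

A \emph{weight vector} $a=(a_1,\dots,a_n)$ has positive entries with sum one, and we write $\mu_{a,\bx}=\sum_i a_i\delta_{x_i}$. The points $x_i$ may coincide. For $0<t\le1$, let
\[
\Aa_t=\{(\mu,x)\in\Pp(\Omega)\times\Omega:\mu(\{x\})\ge t\},\qquad \Aa=\bigcup_{t>0}\Aa_t .
\]
The set $\Aa_t$ is compact, being the image of $\Pp(\Omega)\times\Omega$ under $(\rho,x)\mapsto(t\delta_x+(1-t)\rho,x)$. Appendix~\ref{app:background} lists the background results that we use.

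\section{Definitions and basic properties}

\subsection{Support-preserving maps and continuity along atoms}

The first definition is that of \cite{FHL}, for measures of mass one. Other masses are treated in Remark~\ref{rem:mass}.

\begin{definition}\label{def:sp}
A map $f:\Pp(\Omega)\to\Pp_1(\R^{d'})$ is support-preserving if, for all $n$ and $x_1,\dots,x_n\in\Omega$, one can write
\[
f\Big(\frac1n\sum_{i=1}^n\delta_{x_i}\Big)=\frac1n\sum_{i=1}^n\delta_{y_i}
\quad\text{with $y_i=y_j$ whenever $x_i=x_j$.}
\]
\end{definition}

\begin{definition}
An in-context map is a Borel map $G:\Pp(\Omega)\times\Omega\to\R^{d'}$, and $f_G(\mu)=G(\mu,\cdot)_\#\mu$. We call $G$ continuous along atoms if its restriction to $\Aa_t$ is continuous for every $t>0$.
\end{definition}

If $G$ is continuous along atoms, then $\bx\mapsto\big(G(\frac1n\sum_j\delta_{x_j},x_i)\big)_{i=1}^n$ is a continuous, permutation-equivariant map on $\Omega^n$ for every $n$. Definition~\ref{def:sp}, in contrast, does not even specify which output belongs to which token.

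\subsection{Generic weights}

A weight vector is \emph{generic} if distinct sets of indices have distinct sums of weights. Generic vectors are dense, because only finitely many proper affine subspaces are excluded. Merging entries of a generic vector gives a generic vector. A finitely supported measure is generic if the vector of masses of its atoms is generic.

Generic weights are used to label the outputs in both \cite{FHL} and \cite{LS}. The next lemma is essentially \cite[Lemmas 2 and 4]{FHL}. We include a proof in Appendix~\ref{app:generic}.

\begin{lemma}\label{lem:generic}
Let $f$ be continuous and support-preserving. For generic $a$ and $\bx\in\Omega^n$, the equation $f(\mu_{a,\bx})=\mu_{a,\by}$ has exactly one solution $\by=Y(a,\bx)$. The map $Y$ is continuous on the set of such pairs $(a,\bx)$. Moreover,
\[
Y_i(a,\bx)=g(\mu_{a,\bx},x_i)
\]
for a function $g$ that depends only on the generic measure and the chosen atom.
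\end{lemma}

The generic weight vectors form many connected components, and Lemma~\ref{lem:generic} does not relate the labels on different components. The following estimate does. It depends neither on the number of atoms nor on the distance to nongeneric weights. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Assume in addition that $\Omega$ is connected. If $\mu,\nu$ are generic and $(\mu,x),(\nu,x)\in\Aa_t$, then
\[
|g(\mu,x)-g(\nu,x)|\le 8t^{-2}\,\omega(W_1(\mu,\nu)).
\]
\end{lemma}

\section{Main result}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be compact and connected, and let $f:\Pp(\Omega)\to\Pp_1(\R^{d'})$ be continuous. There is an in-context map $G$ such that
\begin{enumerate}
\item[(A1)] $f=f_G$, and
\item[(A2$'$)] $G$ is continuous along atoms,
\end{enumerate}
if and only if
\begin{enumerate}
\item[(B1)] $f$ is support-preserving.
\end{enumerate}
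In that case the following hold.
\begin{enumerate}
\item[(i)] Conditions (A1) and (A2$'$) determine $G$ uniquely on $\Aa$.
\item[(ii)] For all $(\mu,x),(\nu,x)\in\Aa_t$,
\begin{equation}\label{eq:modulus}
|G(\mu,x)-G(\nu,x)|\le 8t^{-2}\,\omega(W_1(\mu,\nu)).
\end{equation}
\item[(iii)] The map $f$ has an in-context map that is continuous on all of $\Pp(\Omega)\times\Omega$ if and only if
\[
G_\e(\mu,x):=G\big((1-\e)\mu+\e\delta_x,\,x\big)
\]
converges uniformly as $\e\to0^+$. The limit is then that in-context map.
\end{enumerate}
\end{theorem}

The implication from (B1) to (A1) alone is \cite[Theorem 1.3]{LS}. The new assertions are (A2$'$) and (i)--(iii). Part (iii) shows that, on a connected domain, a hypothesis such as (B2) is needed only to control tokens of vanishing mass.

The next two propositions show that the theorem is sharp. They are proved in Appendix~\ref{app:examples}. For other examples of discontinuous in-context maps, see \cite{FHL,LS}.

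\begin{proposition}\label{prop:disconnected}
If $\Omega$ is compact and disconnected, there are a continuous support-preserving map $f:\Pp(\Omega)\to\Pp_1(\R)$ and a segment $K$ of two-point measures such that
\[
\max_{\mu\in K}W_1(f_G(\mu),f(\mu))\ge\tfrac13
\]
for every in-context map $G$ that is continuous along atoms.
\end{proposition}

\begin{proposition}\label{prop:sharp}
Let $\Omega=[0,1]$ and $t=1/n$, with $n\ge2$. There are a continuous real-valued $G$ and $(\mu,x),(\nu,x)\in\Aa_t$ such that, for the modulus $\omega$ of $f_G$,
\[
|G(\mu,x)-G(\nu,x)|\ge\tfrac12\ge\tfrac1{10}\,t^{-2}\,\omega(W_1(\mu,\nu)).
\]
\end{proposition}

\subsection{Sketch of the proof of Theorem~\ref{thm:main}: dependence on the context}

To prove Lemma~\ref{lem:key}, keep a particle of mass $t$ at $x$ and divide the rest of $\mu$ into very light particles. Turn $\mu$ into $\nu$ by moving these particles one at a time. Each may range over all of $\Omega$ at negligible cost, so only connectedness is needed, and no short paths.

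After a generic perturbation of the weights, the outputs of the heavy particle form a connected set. The fixed measure $f(\mu)$ must have mass about $t$ near each point of this set. Since its total mass is one, the set has small diameter.

\subsection{Sketch of the proof of Theorem~\ref{thm:main}: construction of the in-context map}

Lemma~\ref{lem:key} extends $g$ to all of $\Aa$. The function $(\rho,x)\mapsto g(t\delta_x+(1-t)\rho,x)$ is continuous in $\rho$, uniformly in $x$. By Lemma~\ref{lem:generic}, it is continuous in $x$ for a dense set of $\rho$. It is therefore jointly continuous. The image under $g$ of the atomic part of $\mu$ is dominated by $f(\mu)$, and a quantile map sends the nonatomic part onto the remainder. The full proof is in Appendix~\ref{app:main}.

\section{Limits of transformers}

\subsection{Measure-theoretic transformers and the approximation theorem}

As in \cite{FHP,FHL}, an attention layer is an in-context map
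\[
\Gamma(\mu,x)=x+\sum_{h=1}^HW^h\,
\frac{\int e^{\langle Q^hx,K^hy\rangle}V^hy\,d\mu(y)}{\int e^{\langle Q^hx,K^hy\rangle}\,d\mu(y)},
\]
where $W^h,Q^h,K^h,V^h$ are matrices. In-context maps are composed by $(G_2\diamond G_1)(\mu,x)=G_2(f_{G_1}(\mu),G_1(\mu,x))$. A \emph{transformer} $T$ is a finite composition of attention layers and context-free multilayer perceptrons.

The set $\Omega$ is a \emph{neighborhood retract} if some neighborhood of it in $\R^d$ admits a continuous map to $\Omega$ that fixes every point of $\Omega$. Compact convex sets, polyhedra and smooth submanifolds are examples.

\begin{definition}\label{def:wid}
A compact metric space $K$ is weakly infinite-dimensional if, for every sequence $(A_i,B_i)$ of pairs of disjoint closed subsets, there are open sets $U_i\supset A_i$ and $V_i\supset B_i$ with $U_i\cap V_i=\emptyset$ and $\bigcup_i(U_i\cup V_i)=K$.
\end{definition}

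This notion is due to Alexandroff. It includes every compact space of finite covering dimension, and every compact space that is a countable union of finite-dimensional subspaces \cite[Section 6.1]{engelking}. Thus it covers Lipschitz families of measures with finitely many parameters, and compact subsets of countable unions of such families.

We write $\mu^z$ for the translate of $\mu$ by $z\in\R^d$.

\begin{theorem}\label{thm:approx}
Let $\Omega\subset\R^d$ be compact and connected, and let $f:\Pp(\Omega)\to\Pp_1(\R^{d'})$ be continuous. Then (B1) is equivalent to each of the following.
\begin{enumerate}
\item[(C1)] For all $n$ and $\e>0$, there is a transformer $T$ such that $W_1(f_T(\mu),f(\mu))\le\e$ for every $\mu$ supported on at most $n$ points.
\item[(C2)] For every $\e>0$, there are a transformer $T$ and vectors $z_1,\dots,z_M$ of length at most $\e$ such that
\[
\sup_{\mu\in\Pp(\Omega)}\ \frac1M\sum_{i=1}^MW_1\big(f_T(\mu^{z_i}),f(\mu)\big)\le\e .
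\]
\end{enumerate}
If $\Omega$ is also a neighborhood retract, then (B1) is equivalent to each of the following as well.
\begin{enumerate}
\item[(C3)] There is a sequence of transformers $T_k$ such that $W_1(f_{T_k}(\mu),f(\mu))\to0$ for every $\mu\in\Pp(\Omega)$.
\item[(C4)] For every weakly infinite-dimensional compact set $K\subset\Pp(\Omega)$ and every $\e>0$, there is a transformer $T$ such that $\sup_{\mu\in K}W_1(f_T(\mu),f(\mu))\le\e$.
\end{enumerate}
\end{theorem}

In particular, all four statements hold for the counterexample of \cite[Proposition 1]{FHL}. By Proposition~\ref{prop:disconnected}, (B1) implies neither (C1) nor (C4) on any disconnected domain.

In (C2), all tokens are translated by the same vector, so atoms remain atoms. This differs from the Gaussian smoothing in \cite{FNC}, which destroys atoms and allows arbitrary continuous targets.

\subsection{Sketch of the proof of Theorem~\ref{thm:approx}}

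Extending $G|_{\Aa_t}$ gives a continuous in-context map that is accurate whenever most of the input lies in atoms of mass at least $t$. To reach this situation, we first collapse the cells of a fine grid to points. The resulting error is controlled by the mass near the cell boundaries. For (C2), this mass is small on average over translations. For (C3) and (C4), the boundaries are chosen continuously as functions of the input. The full proof is in Appendix~\ref{app:approx}.

\section{Conclusion and Discussion}\label{sec:conclusion}

On connected domains, support preservation and continuity determine a canonical output for every token of positive mass. They also suffice for approximation by transformers in the senses of Theorem~\ref{thm:approx}.

We have not determined whether (C4) holds for $K=\Pp(\Omega)$ under (B1) alone. Our proof of (C4) cannot give this, because Lemma~\ref{lem:cuts} fails for $K=\Pp([0,1])$. Indeed, suppose $\sigma$ is as in that lemma, with period at most one. Schauder's fixed point theorem gives a measure $\mu$ on $[0,1]$ with density proportional to $(2\sigma(\mu,\cdot)-1)_+$, and then $\int\sigma(\mu,s)\,d\mu(s)\ge\frac12$. We also give no bound on the size of the transformers.

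\appendix

\section{A summary of background results}\label{app:background}

\paragraph{Wasserstein distance.}
By Kantorovich--Rubinstein duality, the optimal transport cost between two measures of equal mass is $\sup_{\mathrm{Lip}(\psi)\le1}\int\psi\,d(\mu-\nu)$. In particular, subtracting a common part of $\mu$ and $\nu$ does not change it. On $\Pp(\Omega)$, the distance $W_1$ metrizes weak convergence. If $G$ is continuous, so is $f_G$.

A compact set $\mathcal C\subset\Pp_1(\R^{d'})$ has uniformly integrable first moments \cite[Proposition 7.1.5]{AGS}. By the de la Vall\'ee Poussin criterion, there is then a continuous, strictly increasing function $\Theta$ on $[0,\infty)$ with
\begin{equation}\label{eq:theta}
\Theta(0)=0,\qquad\lim_{r\to\infty}\frac{\Theta(r)}r=\infty,\qquad\sup_{\lambda\in\mathcal C}\int\Theta(|y|)\,d\lambda(y)\le1 .
\end{equation}

\paragraph{Universality for in-context maps.}
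We use \cite[Theorem 1]{FHP} in the following form. If $\Omega'\subset\R^d$ is compact, $G:\Pp(\Omega')\times\Omega'\to\R^{d'}$ is continuous and $\e>0$, then some transformer $T$ satisfies $|T-G|\le\e$ on $\Pp(\Omega')\times\Omega'$. Consequently,
\begin{equation}\label{eq:universal}
\sup_{\mu\in\Pp(\Omega')}W_1(f_T(\mu),f_G(\mu))\le\e .
\end{equation}

\section{Proofs of the technical lemmas}

\subsection{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

Let $M_1=\max_\mu\int|y|\,df(\mu)(y)$. For any weight vector $a$, every solution of
\begin{equation}\label{eq:labels}
f(\mu_{a,\bx})=\mu_{a,\by}
\end{equation}
satisfies $|y_i|\le M_1/a_i$. If $a$ is rational, Definition~\ref{def:sp}, applied with repeated points, gives a solution. For general $a$, approximate by rational weight vectors and take a convergent subsequence of solutions. Its limit solves \eqref{eq:labels}, because $f$ is continuous.

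Now let $a$ be generic. For each $z\in\R^{d'}$, the number $f(\mu_{a,\bx})(\{z\})=\sum_{i:y_i=z}a_i$ determines the set $\{i:y_i=z\}$. The solution is therefore unique. If $(a^k,\bx^k)\to(a,\bx)$ with $a^k$ generic, the sequence $Y(a^k,\bx^k)$ is bounded and all its limit points solve \eqref{eq:labels}. Hence $Y$ is continuous.

For a generic measure $\mu$, define $g(\mu,\cdot)$ by solving \eqref{eq:labels} for the representation of $\mu$ with distinct points. For any other representation $\mu=\mu_{a,\bx}$ with $a$ generic, the points $y_i=g(\mu,x_i)$ solve \eqref{eq:labels}. By uniqueness they equal $Y_i(a,\bx)$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We may assume $t<1$, since otherwise $\mu=\nu$. Fix $\theta>0$. An optimal coupling of $\mu-t\delta_x$ and $\nu-t\delta_x$ is finitely supported. After subdividing its atoms, we can write it as $\sum_{i=1}^na_i\delta_{(u_i,v_i)}$ with $0<a_i\le\theta$. Set $a_0=t$ and $u_0=v_0=x$. Then
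\[
\mu=\mu_{a,\bu},\qquad\nu=\mu_{a,\bv},\qquad\sum_ia_i|u_i-v_i|=W_1(\mu,\nu).
\]
For $j=1,\dots,n$, let
\[
Z_j=\{(x,v_1,\dots,v_{j-1},z,u_{j+1},\dots,u_n):z\in\Omega\}.
\]
Each $Z_j$ is connected, and consecutive sets intersect. Their union $Z$ is thus connected, and it contains $\bu$ and $\bv$. For $\bz\in Z$,
\[
W_1(\mu_{a,\bz},\mu)\le\sum_ia_i|z_i-u_i|\le W_1(\mu,\nu)+\theta\operatorname{diam}\Omega .
\]
Put $r=W_1(\mu,\nu)+\theta(\operatorname{diam}\Omega+1)$ and fix $\eta>\omega(r)$. For every generic $b$ sufficiently close to $a$, we have
\begin{equation}\label{eq:near}
W_1(f(\mu_{b,\bz}),f(\mu))\le\eta\qquad\text{for all }\bz\in Z.
\end{equation}

By Lemma~\ref{lem:generic}, the set $C=\{Y_0(b,\bz):\bz\in Z\}$ is connected. Each $y\in C$ is an atom of mass at least $b_0$ of some $f(\mu_{b,\bz})$. Let $s=2\eta/b_0$, and test \eqref{eq:near} with the $1$-Lipschitz function $(s-|\cdot-y|)_+$. For the open ball $B(y,s)$, this gives $b_0s-\eta\le s\,f(\mu)(B(y,s))$. Hence
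\begin{equation}\label{eq:ball}
f(\mu)(B(y,s))\ge b_0/2\qquad\text{for all }y\in C.
\end{equation}

Let $D=|Y_0(b,\bu)-Y_0(b,\bv)|$. By connectedness, $C$ contains a point at distance exactly $2sk$ from $Y_0(b,\bu)$ for each integer $0\le k\le D/(2s)$. There are more than $D/(2s)$ such integers, and the open balls of radius $s$ around the chosen points are disjoint. By \eqref{eq:ball}, $D/(2s)\le2/b_0$. That is,
\[
|g(\mu_{b,\bu},x)-g(\mu_{b,\bv},x)|\le8\eta/b_0^2 .
\]

Let $b\to a$ through generic vectors. The measure $\mu_{b,\bu}$ has the same atoms as $\mu$, and its vector of masses converges to the generic vector of masses of $\mu$. Lemma~\ref{lem:generic}, applied to the representations with distinct points, gives $g(\mu_{b,\bu},x)\to g(\mu,x)$. Likewise, $g(\mu_{b,\bv},x)\to g(\nu,x)$. Finally, let $\eta\downarrow\omega(r)$ and then $\theta\downarrow0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

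Condition (A1) implies (B1) by taking $y_i=G(\frac1n\sum_j\delta_{x_j},x_i)$. For the rest of this appendix, assume (B1).

\subsection{Part 1: the map on atoms}

Let $x_1,\dots,x_m$ be distinct atoms of $\mu\in\Pp(\Omega)$. There are generic measures $\mu_k$ with
\begin{equation}\label{eq:sequence}
\mu_k\to\mu,\qquad\liminf_k\mu_k(\{x_i\})\ge\mu(\{x_i\})\quad(i=1,\dots,m).
\end{equation}
To obtain them, keep these $m$ atoms, approximate the rest of $\mu$ by finitely supported measures, and perturb the weights.

For $(\mu,x)\in\Aa$, choose generic $\mu_k\to\mu$ with $\inf_k\mu_k(\{x\})>0$. By Lemma~\ref{lem:key}, $g(\mu_k,x)$ is a Cauchy sequence. Interleaving two such sequences shows that the limit does not depend on the choice. We denote it by $g(\mu,x)$; this agrees with the earlier definition when $\mu$ is generic.

Let $(\mu,x),(\nu,x)\in\Aa_t$. Apply Lemma~\ref{lem:key}, with any $t'<t$, to sequences as in \eqref{eq:sequence}. Passing to the limit and letting $t'\uparrow t$ shows that $g$ satisfies \eqref{eq:modulus}.

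For a sequence as in \eqref{eq:sequence}, we also have $f(\mu_k)\ge\sum_{i\le m}\mu_k(\{x_i\})\delta_{g(\mu_k,x_i)}$. Test this inequality with nonnegative bounded continuous functions, let $k\to\infty$, and then exhaust the atoms of $\mu$. This gives
\begin{equation}\label{eq:domination}
\sum_{x:\,\mu(\{x\})>0}\mu(\{x\})\,\delta_{g(\mu,x)}\le f(\mu).
\end{equation}

\subsection{Part 2: joint continuity}

Fix $0<t<\frac12$, and define $h(\rho,x)=g(t\delta_x+(1-t)\rho,x)$ on $\Pp(\Omega)\times\Omega$. By Part 1,
\begin{equation}\label{eq:equi}
\sup_{x\in\Omega}|h(\rho,x)-h(\rho',x)|\le8t^{-2}\omega(W_1(\rho,\rho')).
\end{equation}
If $\rho=\mu_{a,\bz}$ and the vector $(t,(1-t)a)$ is generic, then $h(\rho,\cdot)$ is continuous by Lemma~\ref{lem:generic}.

Such measures $\rho$ are dense. Indeed, consider a relation
\[
c_0t+(1-t)\sum_{i\ge1}c_ia_i=0,\qquad c_i\in\{-1,0,1\}.
\]
It holds for all weight vectors $a$ only if $c_0t+(1-t)c_i=0$ for every $i\ge1$. Since $0<t<\frac12$, this forces all the coefficients to vanish. Hence only finitely many proper affine subspaces of weight vectors are excluded.

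By \eqref{eq:equi}, every $h(\rho,\cdot)$ is a uniform limit of continuous functions. Using \eqref{eq:equi} again, $h$ is jointly continuous. On $\Aa_t$ we have
\[
g(\mu,x)=h\Big(\frac{\mu-t\delta_x}{1-t},\,x\Big),
\]
so $g|_{\Aa_t}$ is continuous. The sets $\Aa_t$ decrease as $t$ grows, so this holds for all $t>0$.

\subsection{Part 3: the nonatomic part}

The set $\Aa=\bigcup_n\Aa_{1/n}$ is Borel, and $g$ is Borel on it. Let $\mu^c$ be the nonatomic part of $\mu$, and let
\[
\lambda_\mu=f(\mu)-g(\mu,\cdot)_\#(\mu-\mu^c).
\]
By \eqref{eq:domination}, $\lambda_\mu$ is a nonnegative measure, and its mass is $\mu^c(\Omega)$. For every Borel set $B\subset\Pp(\Omega)\times\Omega$, the function $\mu\mapsto\mu(\{x:(\mu,x)\in B\})$ is Borel. It follows that $\mu\mapsto\mu^c$ and $\mu\mapsto\lambda_\mu$ are Borel kernels.

Fix Borel isomorphisms $\alpha:\R^d\to[0,1]$ and $\beta:\R^{d'}\to[0,1]$. For $x\in\Omega$ and $0\le u\le\mu^c(\Omega)$, define
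\[
U(\mu,x)=\mu^c(\{\alpha\le\alpha(x)\}),\qquad
V(\mu,u)=\min\{s\in[0,1]:\lambda_\mu(\{\beta\le s\})\ge u\}.
\]
Both functions are jointly Borel. Since $\alpha_\#\mu^c$ has no atoms, $U(\mu,\cdot)$ pushes $\mu^c$ to Lebesgue measure on $[0,\mu^c(\Omega)]$. The quantile function $V(\mu,\cdot)$ pushes that measure to $\beta_\#\lambda_\mu$. Therefore
\[
G(\mu,x)=\begin{cases}g(\mu,x),&(\mu,x)\in\Aa,\\ \beta^{-1}\big(V(\mu,U(\mu,x))\big),&(\mu,x)\notin\Aa,\end{cases}
\]
satisfies (A1), (A2$'$) and (ii).

\subsection{Part 4: uniqueness and global continuity}

Any map satisfying (A1) agrees with $g$ at the atoms of generic measures, by Lemma~\ref{lem:generic}. If it also satisfies (A2$'$), then \eqref{eq:sequence} shows that it agrees with $g$ on $\Aa$. This proves (i).

By Part 2, each $G_\e$ with $0<\e<1$ is continuous. Suppose that $G_\e\to G_0$ uniformly, so that $G_0$ is continuous. If $(\mu,x)\in\Aa_t$, then $((1-\e)\mu+\e\delta_x,x)\in\Aa_t$, and hence $G_0(\mu,x)=g(\mu,x)$. Thus $f_{G_0}=f$ on finitely supported measures. Both maps are continuous, so they agree everywhere.

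Conversely, suppose that $f=f_{G_0}$ with $G_0$ continuous. By (i), $G_\e(\mu,x)=G_0((1-\e)\mu+\e\delta_x,x)$. This converges uniformly to $G_0$, because $G_0$ is uniformly continuous. This proves (iii). \qed

\begin{remark}\label{rem:mass}
In \cite{FHL}, the domain of $f$ is the cone $\{s\mu:s>0,\ \mu\in\Pp(\Omega)\}$, with the product topology in $(s,\mu)$. To cover this setting, apply Theorem~\ref{thm:main} to $f^s(\mu)=s^{-1}f(s\mu)$. For $s$ in a compact interval $I\subset(0,\infty)$, these maps have a common modulus $\omega$ and a common moment bound $M_1$. The proof of Lemma~\ref{lem:generic} gives continuity of $Y$ in $(s,a,\bx)$. Part 2, with $(s,x)$ in place of $x$, then gives joint continuity on $I\times\Aa_t$. The formulas of Part 3 are jointly Borel in $(s,\mu,x)$, and (iii) holds with convergence uniform for $s$ in each such $I$.
\end{remark}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

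\subsection{Each of (C1)--(C4) implies (B1)}

Let $\mu=\mu_{a,\bx}$ with distinct points $x_i$. Each of the four conditions gives vectors $\by^k$ with $\mu_{a,\by^k}\to f(\mu)$ in $W_1$. For (C2), choose a translation with the least error; for (C4), take $K=\{\mu\}$. The first moments of $\mu_{a,\by^k}$ are bounded, so a subsequence of $\by^k$ converges to some $\by$. Then $f(\mu)=\mu_{a,\by}$, which gives (B1).

From now on, assume (B1), and let $g=G|_\Aa$ be given by Theorem~\ref{thm:main}.

\subsection{(B1) implies (C1)}

For $\nu\in\Pp(\Omega)$, let $e_t(\nu)=\nu(\{x:\nu(\{x\})<t\})$ be the mass outside the atoms of mass at least $t$.

\begin{lemma}\label{lem:surrogate}
There is a concave nondecreasing function $\Lambda:[0,\infty)\to[0,\infty)$, with $\Lambda(e)\to0$ as $e\to0$, that has the following property. For every $0<t\le1$ there is a continuous in-context map $H_t$ such that, for all $\nu\in\Pp(\Omega)$,
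\begin{align}
W_1(f_{H_t}(\nu),f(\nu))&\le\Lambda(e_t(\nu)),\label{eq:surrogate}\\
\int|y|\,d\lambda(y)&\le\tfrac12\Lambda\big(\lambda(\R^{d'})\big)\quad\text{whenever }0\le\lambda\le f_{H_t}(\nu).\label{eq:moment}
\end{align}
\end{lemma}

\begin{proof}
Choose $\Theta$ as in \eqref{eq:theta} for $\mathcal C=f(\Pp(\Omega))$, and set
\[
\tau(R)=\sup_{r\ge R}\frac r{\Theta(r)},\qquad\Lambda(e)=\inf_{R>0}\big(2Re+4\tau(R)\big).
\]
The function $\Lambda$ is concave and nondecreasing. It tends to zero at zero because $\tau(R)\to0$ as $R\to\infty$. Since $r\le R+\tau(R)\Theta(r)$, every nonnegative measure $\lambda$ of mass $e$ satisfies
\begin{equation}\label{eq:ui}
\int\Theta(|y|)\,d\lambda\le2\quad\Longrightarrow\quad\int|y|\,d\lambda\le\tfrac12\Lambda(e).
\end{equation}

By Theorem~\ref{thm:main} and Tietze's theorem, $g|_{\Aa_t}$ has a continuous extension $\widehat H$ to $\Pp(\Omega)\times\Omega$. Let $\chi_n=(1-n\operatorname{dist}(\cdot,\Aa_t))_+$. The continuous functions
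\[
u_n(\nu)=\int\Theta\big(\chi_n(\nu,x)|\widehat H(\nu,x)|\big)\,d\nu(x)
\]
decrease to $\sum_{x:\nu(\{x\})\ge t}\nu(\{x\})\Theta(|g(\nu,x)|)$, which is at most one by \eqref{eq:domination}. The increasing open sets $\{u_n<2\}$ therefore cover $\Pp(\Omega)$. By compactness, one of them is the whole space. For that $n$, put $H_t=\chi_n\widehat H$. Then \eqref{eq:moment} follows from \eqref{eq:ui}.

Both $f_{H_t}(\nu)$ and $f(\nu)$ dominate $\sum_{x:\nu(\{x\})\ge t}\nu(\{x\})\delta_{g(\nu,x)}$. The two remainders have mass $e_t(\nu)$, and their transport cost is at most the sum of their first moments. Thus \eqref{eq:ui} also gives \eqref{eq:surrogate}.
\end{proof}

If $\nu$ is supported on at most $n$ points, then $e_t(\nu)\le nt$. Taking $t$ small in \eqref{eq:surrogate} and applying \eqref{eq:universal} proves (C1).

\subsection{(B1) implies (C2)}

We use the shifted-grid averaging familiar from geometric algorithms \cite{HM}. Fix $h>0$ and an integer $M\ge1$. Let $\Omega'=\Omega+[0,h]^d$, let $z_i=(ih/M)(1,\dots,1)$ for $i=1,\dots,M$, and let
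\[
S=\{x\in\R^d:\operatorname{dist}(x_l,h\Z)<h/(2M)\text{ for some coordinate }l\}.
\]
For each $x$ and $l$, at most one $i$ satisfies $\operatorname{dist}(x_l+ih/M,h\Z)<h/(2M)$. Consequently,
\begin{equation}\label{eq:shifts}
\sum_{i=1}^M\mu^{z_i}(S)\le d\qquad\text{for all }\mu\in\Pp(\Omega).
\end{equation}

Convolve the indicators of the cubes $h(j+[0,1]^d)$, $j\in\Z^d$, with the uniform probability density on $[-\frac h{2M},\frac h{2M}]^d$. This gives a continuous partition of unity $(\phi_j)$. Its members take only the values $0$ and $1$ outside $S$, and their supports have diameter at most $2\sqrt d\,h$.

Let $J$ be the finite set of indices $j$ for which $\operatorname{supp}\phi_j$ meets $\Omega'$. For $j\in J$, choose $p_j\in\Omega$ within distance $3\sqrt d\,h$ of every point of $\operatorname{supp}\phi_j$. For $\rho\in\Pp(\Omega')$ and $x\in\Omega'$, define
\[
\Pi\rho=\sum_{j\in J}\Big(\int\phi_j\,d\rho\Big)\delta_{p_j},\qquad
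G'(\rho,x)=\sum_{j\in J}\phi_j(x)\,y_j,\quad\text{where }y_j=H_t(\Pi\rho,p_j).
\]
The map $G'$ is continuous. The measure $\sum_j\int\phi_j(x)\delta_{(G'(\rho,x),y_j)}\,d\rho(x)$ couples $f_{G'}(\rho)$ with $f_{H_t}(\Pi\rho)$. Points $x\notin S$ contribute no cost. Applying \eqref{eq:moment} to $\sum_j(\int_S\phi_j\,d\rho)\delta_{y_j}$, we get
\[
W_1(f_{G'}(\rho),f_{H_t}(\Pi\rho))\le2\sum_j|y_j|\int_S\phi_j\,d\rho\le\Lambda(\rho(S)).
\]
For $\rho=\mu^{z_i}$, we have $W_1(\Pi\rho,\mu)\le4\sqrt d\,h$ and $e_t(\Pi\rho)\le|J|t$. By \eqref{eq:surrogate}, \eqref{eq:shifts} and the concavity of $\Lambda$,
\[
\frac1M\sum_{i=1}^MW_1\big(f_{G'}(\mu^{z_i}),f(\mu)\big)\le\omega(4\sqrt d\,h)+\Lambda(d/M)+\Lambda(|J|t).
\]
Choose $h\le\e/\sqrt d$ small, then $M$ large, and then $t$ small, so that the right side is at most $\e/2$. Applying \eqref{eq:universal} on $\Omega'$ proves (C2).

\subsection{Collapsing the input}

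Assume now that $\Omega$ is a neighborhood retract, and choose $L$ with $\Omega\subset[-L,L]^d$. Fix $\delta_0>0$ and a retraction $\pi$ of the closed $\sqrt d\,\delta_0$-neighborhood of $\Omega$ onto $\Omega$. For $0<\delta\le\delta_0$, set
\[
\zeta(\delta)=\sup\{|\pi(x')-x|:x\in\Omega,\ |x'-x|\le\sqrt d\,\delta\}.
\]
By uniform continuity, $\zeta(\delta)\to0$ as $\delta\to0$. Let $\bar\mu$ be the sum of the $d$ coordinate marginals of $\mu$. It is a measure of mass $d$ on $\R$ that depends continuously on $\mu$.

\begin{lemma}\label{lem:transfer}
Let $K\subset\Pp(\Omega)$ be compact, and let $q:K\times\R\to\R$ be continuous with $|q(\mu,s)-s|\le\delta_0$. Given $N\ge1$ and $0<\e\le1$, there is a transformer $T$ with the following property. Suppose that $\mu\in K$, that $|q(\mu,s)-s|\le\delta\le\delta_0$ for all $s$, and that $q(\mu,\cdot)$ takes at most $N$ values on $[-L,L]\setminus S$ for a Borel set $S\subset\R$. Then
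\[
W_1(f_T(\mu),f(\mu))\le\omega(\zeta(\delta))+\Lambda(\bar\mu(S)+\e)+\e .
\]
\end{lemma}

\begin{proof}
Let $t=\e/N^d$. On $K\times\Omega$, define the continuous maps
\[
Q(\mu,x)=\pi\big(q(\mu,x_1),\dots,q(\mu,x_d)\big),\qquad G'=H_t\diamond Q .
\]
Extend $G'$ to $\Pp(\Omega)\times\Omega$ by Tietze's theorem, and choose $T$ by \eqref{eq:universal}.

Let $\mu$, $\delta$ and $S$ be as in the statement, and put $\nu=Q(\mu,\cdot)_\#\mu$. Then $W_1(\nu,\mu)\le\zeta(\delta)$ and $f_{G'}(\mu)=f_{H_t}(\nu)$. The points with no coordinate in $S$ have $\mu$-mass at least $1-\bar\mu(S)$, and they have at most $N^d$ images under $Q(\mu,\cdot)$. Hence $e_t(\nu)\le\bar\mu(S)+N^dt$. The claim follows from \eqref{eq:surrogate}.
\end{proof}

\subsection{(B1) implies (C3)}

The patching below is modeled on the classical construction of functions of the first Baire class.

For $j\ge1$, let $\delta_j=2^{-j}\delta_0$. Choose $2^jd+1$ disjoint nondegenerate closed intervals $I_{j,i}\subset(0,\delta_j)$, and set
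\[
S_{j,i}=I_{j,i}+\delta_j\Z,\qquad q_{j,i}(s)=\frac{\delta_j}{|I_{j,i}|}\int_0^s\mathbf 1_{S_{j,i}}(u)\,du .
\]
The function $q_{j,i}$ is nondecreasing and fixes $\delta_j\Z$, so $|q_{j,i}(s)-s|\le\delta_j$. It is locally constant outside $S_{j,i}$.

The sets $U_{j,i}=\{\mu:\bar\mu(S_{j,i})<2^{-j}\}$ are open, because $S_{j,i}$ is closed. For fixed $j$ they cover $\Pp(\Omega)$, because the $S_{j,i}$ are disjoint. Write $U_{j,i}\setminus\bigcup_{i'<i}U_{j,i'}$ as an increasing union of compact sets $F_{j,i,k}$, $k\ge1$. For fixed $j$ and $k$, these compact sets are disjoint. We can therefore choose continuous functions $\theta_{j,i,k}:\Pp(\Omega)\to[0,1]$ that equal one on $F_{j,i,k}$, vanish outside $U_{j,i}$, and have disjoint supports as $i$ varies.

For each $k$, start from $q^{k,0}(\mu,s)=s$ and define, for $j=1,\dots,k$,
\[
q^{k,j}(\mu,s)=\Big(1-\sum_i\theta_{j,i,k}(\mu)\Big)q^{k,j-1}(\mu,s)+\sum_i\theta_{j,i,k}(\mu)\,q_{j,i}(s).
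\]
Let $N_k\ge1$ bound the number of components of $[-L,L]\setminus S$, where $S$ ranges over the finitely many unions of sets $S_{j,i}$ with $j\le k$. Let $T_k$ be given by Lemma~\ref{lem:transfer} for $K=\Pp(\Omega)$, $q=q^{k,k}$, $N=N_k$ and $\e=1/k$.

Fix $\mu$ and $m\ge1$. For all large $k$, we have $\mu\in F_{m,i,k}$ for some $i$. For such $k$, the function $q^{k,k}(\mu,\cdot)$ is a convex combination of functions $q_{j,i}$ with $m\le j\le k$ and $\mu\in U_{j,i}$, and at most one $i$ occurs for each $j$. It is thus within $\delta_m$ of the identity. It takes at most $N_k$ values on $[-L,L]\setminus S$, where $S$ is the union of the corresponding sets $S_{j,i}$. Moreover, $\bar\mu(S)\le\sum_{j\ge m}2^{-j}=2^{1-m}$. Lemma~\ref{lem:transfer} gives
\[
\limsup_{k\to\infty}W_1(f_{T_k}(\mu),f(\mu))\le\omega(\zeta(\delta_m))+\Lambda(2^{2-m}).
\]
Letting $m\to\infty$ proves (C3).

\subsection{(B1) implies (C4)}

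The next lemma makes a continuous choice of a region with little mass. Covering properties like Definition~\ref{def:wid} are a known source of continuous selections; compare \cite{uspenskij}.

\begin{lemma}\label{lem:cuts}
Let $K\subset\Pp(\Omega)$ be compact and weakly infinite-dimensional, and let $\delta,\e>0$. There are $\ell>0$ and a continuous function $\sigma:K\times\R\to[0,1]$ such that, for every $\mu\in K$, the function $\sigma(\mu,\cdot)$ is $\delta$-periodic, equals one on some interval of length $\ell$, and satisfies $\int\sigma(\mu,s)\,d\bar\mu(s)\le\e$.
\end{lemma}

\begin{proof}
The function $\sigma=1$ works with $d$ in place of $\e$. It suffices to show that a bound $m>0$, achieved by a pair $(\sigma,\ell)$, can be improved to $2m/3$.

Choose continuous $1$-periodic functions $\phi^0,\phi^1:\R\to[0,1]$ with sum one, each equal to one on an interval of length $\frac14$. Choose an integer $n\ge2\delta/\ell$. For $i\ge0$ and $c\in\{0,1\}$, set
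\[
P_i=\frac{\delta}{8^in},\qquad\phi_i^c(s)=\phi^c(s/P_i).
\]
Every interval of length $2P_i$ contains an interval of length $P_i/4=2P_{i+1}$ on which $\phi_i^c=1$. Hence, for any $c_0,\dots,c_k$, every interval of length $\ell$ contains an interval of length $2P_{k+1}$ on which
\begin{equation}\label{eq:nested}
\phi_0^{c_0}=\dots=\phi_k^{c_k}=1 .
\end{equation}

For each $i$, the two closed sets
\[
F_i^c=\Big\{\mu\in K:\int\sigma(\mu,s)\phi_i^c(s)\,d\bar\mu(s)\ge\frac{2m}3\Big\},\qquad c=0,1,
\]
are disjoint, since the two integrals have sum at most $m$. Definition~\ref{def:wid} gives disjoint open sets $V_i^0\supset F_i^1$ and $V_i^1\supset F_i^0$ that together, over all $i$, cover $K$. In particular, $V_i^c\cap F_i^c=\emptyset$. By compactness, the sets with $i\le k$ cover $K$ for some $k$.

Take a partition of unity subordinate to this finite cover and divide it by its pointwise maximum. This gives continuous functions $\theta_i^c:K\to[0,1]$ that vanish outside $V_i^c$ and satisfy $\max_{i,c}\theta_i^c=1$. Define
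\[
\sigma'(\mu,s)=\sigma(\mu,s)\prod_{i=0}^k\prod_{c=0}^1\big(1-\theta_i^c(\mu)+\theta_i^c(\mu)\phi_i^c(s)\big).
\]
This function is continuous, takes values in $[0,1]$, and is $\delta$-periodic in $s$.

Fix $\mu\in K$. Some $\theta_i^c(\mu)$ equals one. For this pair, $\sigma'(\mu,\cdot)\le\sigma(\mu,\cdot)\phi_i^c$ and $\mu\notin F_i^c$, so $\int\sigma'(\mu,s)\,d\bar\mu(s)<2m/3$. Also, for each $i$, at most one of $\theta_i^0(\mu)$ and $\theta_i^1(\mu)$ is nonzero. By \eqref{eq:nested}, $\sigma'(\mu,\cdot)=1$ on an interval of length $2P_{k+1}$.
\end{proof}

Fix $0<\delta\le\delta_0$ and $0<\e\le1$, and take $\sigma$ from Lemma~\ref{lem:cuts}. Put $p=(2\sigma-1)_+$ and
\[
q(\mu,s)=\delta\,\frac{\int_0^sp(\mu,u)\,du}{\int_0^\delta p(\mu,u)\,du}.
\]
The denominator is positive, so $q$ is continuous. Each $q(\mu,\cdot)$ is nondecreasing and fixes $\delta\Z$, and hence $|q(\mu,s)-s|\le\delta$.

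By uniform continuity, we can divide $[-L,L]$ into $N$ intervals on each of which every $\sigma(\mu,\cdot)$ oscillates by at most $\frac14$. Let $S_\mu=\{s:\sigma(\mu,s)>\frac14\}$, so that $\bar\mu(S_\mu)\le4\e$. If one of the $N$ intervals is not contained in $S_\mu$, then $\sigma(\mu,\cdot)\le\frac12$ on it, and $q(\mu,\cdot)$ is constant there. Thus $q(\mu,\cdot)$ takes at most $N$ values on $[-L,L]\setminus S_\mu$. Lemma~\ref{lem:transfer} gives a transformer $T$ with
\[
\sup_{\mu\in K}W_1(f_T(\mu),f(\mu))\le\omega(\zeta(\delta))+\Lambda(5\e)+\e .
\]
The right side tends to zero as $\delta,\e\to0$. This proves (C4) and completes the proof of Theorem~\ref{thm:approx}. \qed

\section{Examples showing that the main result is sharp}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:disconnected}}

Write $\Omega$ as the disjoint union of nonempty compact sets $\Omega_0$ and $\Omega_1$. The function $m(\mu)=\min\{\mu(\Omega_0),\mu(\Omega_1)\}$ is continuous, and so is
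\[
f(\mu)=(1-m(\mu))\delta_0+m(\mu)\delta_1 .
\]
The map $f$ is support-preserving: send the heavier of the two sets to $0$ and the other to $1$, breaking ties arbitrarily.

Choose $x_i\in\Omega_i$, and let $K$ consist of the measures $\mu_s=(1-s)\delta_{x_0}+s\delta_{x_1}$ with $\frac13\le s\le\frac23$. If $G$ is continuous along atoms, the functions $y_i(s)=G(\mu_s,x_i)$ are continuous.

If $y_0(s)=y_1(s)=y$ for some $s$, the error at $\mu_s$ is at least $\frac13(|y|+|y-1|)\ge\frac13$. Otherwise, $y_1-y_0$ has constant sign. If it is positive, the optimal monotone coupling at $s=\frac23$ has cost
\[
\tfrac13\big(|y_0|+|y_1|+|y_1-1|\big)\ge\tfrac13 .
\]
If it is negative, the same computation applies at $s=\frac13$, with $y_0$ and $y_1$ exchanged. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $x_i=i/n$ and $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$. Define a path $\by(\theta)$, $0\le\theta\le1$, from $(x_1,\dots,x_n)$ to $(x_n,x_1,\dots,x_{n-1})$ in $n-1$ stages. During stage $k$, the coordinate $y_1$ moves linearly from $x_k$ to $x_{k+1}$, the coordinate $y_{k+1}$ moves linearly from $x_{k+1}$ to $x_k$, and the others stay fixed. Along the whole path,
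\[
W_1\Big(\frac1n\sum_i\delta_{y_i(\theta)},\,\mu\Big)\le n^{-2}.
\]
Let $\gamma_\theta:[0,1]\to[0,1]$ be the piecewise linear interpolant of $\gamma_\theta(0)=0$ and $\gamma_\theta(x_i)=y_i(\theta)$. It is $n$-Lipschitz, and $\gamma_0$ is the identity. With $r=n^{-4}$, define the continuous in-context map
\[
G(\rho,x)=\gamma_{\theta(\rho)}(x),\qquad\theta(\rho)=\big(1-W_1(\rho,\mu)/r\big)_+ .
\]
If $W_1(\rho,\mu)\ge r$, then $f_G(\rho)=\rho$. Otherwise, $W_1(f_G(\rho),\rho)\le nr+n^{-2}+r\le2n^{-2}$. Hence $\omega(r)\le r+4n^{-2}\le5t^2$.

Since $W_1(\mu,\delta_{x_1})\ge\frac14>r$, there is a measure $\nu$ on the segment from $\mu$ to $\delta_{x_1}$ with $W_1(\mu,\nu)=r$. Both $\mu$ and $\nu$ give $x_1$ mass at least $t$, and
\[
|G(\mu,x_1)-G(\nu,x_1)|=x_n-x_1\ge\tfrac12\ge\tfrac1{10}\,t^{-2}\omega(r).
\]
This proves the proposition. \qed

\end{document}
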